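\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsthm,amsmath,amssymb,algorithm}
\usepackage[numbers]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cut}{\mathrm{cut}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\gr}[1]{\left\Vert #1\right\Vert_{\mathrm{gr}}}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Overlapping Graph Clustering at the Disjoint-Cluster Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen, Sanghavi and Xu showed that a convex program recovers disjoint clusters of size $K$ when the in-cluster and cross-cluster densities satisfy $p-q\gtrsim\sqrt{p(1-q)n}/K$. They left open the case of clusters that overlap and share no common density bounds.

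We show that the same condition suffices in this case, and that it can be imposed on each cluster separately. Our algorithm takes a random graph with independent edges and an arbitrary matrix of edge probabilities. It outputs a list that contains, with no misclassified node, every cluster of bounded overlap whose own size, density gap and degree satisfy the condition. Memberships are worst-case, clusters may be nested, and nothing is assumed about the edge probabilities away from a cluster. The total overlap $\Delta$ does not enter the leading term of the threshold, and may grow as a power of $n/K$. The running time is $n^{O(1)}\Delta^{O(\log\Delta)}$, and we show that the second factor is unavoidable. When intersections are small the time is polynomial, even for polynomially large $\Delta$.
\end{abstract}

\section{Introduction}

This paper concerns the following task: given an undirected graph, find the groups of nodes that are more densely connected to each other than to the remaining nodes. The best understood version of the task assumes that the groups are disjoint, and that a single threshold separates all in-cluster densities from all cross-cluster densities. Networks depart from this picture in several ways:
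\begin{itemize}
\item {\bf Overlap:} a node belongs to many clusters, so most of its strong ties leave any one of them;
\item {\bf Non-uniform densities:} the density between two clusters can exceed the density inside a third, and clusters can be nested;
\item {\bf Unmodeled regions:} most of the graph may follow no cluster model;
\item {\bf Noise:} background edges can far outnumber all in-cluster edges.
\end{itemize}
We ask how much signal is needed when all four are present. Up to constants, we find that a cluster needs the signal that the best known guarantee asks of disjoint clusters with uniform densities.

\subsection{Our Contributions}

Chen, Sanghavi and Xu~\cite{csx} recover disjoint clusters of size at least $K$, with densities at least $p$ inside and at most $q$ elsewhere, provided
\begin{equation}\label{eq:csx}
\frac{p-q}{\sqrt{p(1-q)}}\gtrsim\max\Big\{\frac{\sqrt n}{K},\frac{\log^2n}{\sqrt K}\Big\}.
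\end{equation}
Their paper ends by asking for an extension to overlapping clusters and to densities without uniform bounds. It also leaves open the recovery of all levels of a hierarchy.

We give one algorithm for these problems. Consider a set $S$ of $K$ nodes with internal density at least $p$. Its nodes have background edges of density at most $q$ to the outside, about $d$ of them per node. They also have ties to other clusters, whose total is at most $\Delta(p-q)K^2$. Suppose that no single outside node has more than $\frac12(p-q)K$ of these extra ties. Then $S$ is recovered exactly if
\begin{equation}\label{eq:simple}
(p-q)K\gtrsim\sqrt d+\sqrt{p(1-q)K\,\big(\log n+\mathrm{poly}(\Delta)\big)}.
\end{equation}
The hidden constant is absolute, and $p,q,K,d$ refer to $S$ alone. One may always take $d=q(1-q)n$. Hence~\eqref{eq:csx} implies~\eqref{eq:simple} for all $\Delta$ up to a fixed power of $n/K$. For example, at constant densities we recover clusters of size $O(\sqrt n)$ in polynomial time when each node lies in $n^{c}$ of them and their pairwise intersections are small.

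Section~\ref{sec:algo} gives the algorithm, Section~\ref{sec:model} the model, and Section~\ref{sec:main} the guarantees. The proofs are in Sections~\ref{sec:proof1} to~\ref{sec:proof3}.

\subsection{Related Work}

Table~\ref{tab} compares polynomial-time guarantees in the simplest regime.

\begin{table}[h]
\caption{Comparison with the Literature for Constant $p>q>0$}\label{tab}
\centering
\begin{tabular}{rllll}
\hline
Paper & Cluster size & In-cluster density & Overlaps & Rest of the graph\\
\hline
Chen et al.~\cite{csx}, Chen and Xu~\cite{cx} & $\Omega(\sqrt n)$ & any & none & follows the model\\
Charikar et al.~\cite{csv} & $\tilde\Omega(n^{2/3})$ & any & none & arbitrary, adaptive\\
B{\l}asiok et al.~\cite{bbks} & $\Omega(\sqrt n\log^2n)$ & $p=1$ & none & arbitrary, adaptive\\
Anandkumar et al.~\cite{aghk} & $\tilde\Omega(\sqrt n)$ & any & random & follows the model\\
G\"obel et al.~\cite{grs} & $\gg\sqrt{n\log n}$ & $p=1$ & random & follows the model\\
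Arora et al.~\cite{agss} & $n^{1-o(1)}$ & any & worst-case & few ambient edges\\
This paper & $\Omega(\sqrt n)$ & any & worst-case & arbitrary, non-adaptive\\
\hline
\end{tabular}
\end{table}

\subsubsection{Disjoint clusters}
Chen and Xu~\cite{cx} sharpened~\eqref{eq:csx} to $(p-q)^2K^2\gtrsim q(1-q)n+p(1-q)K\log n$. This is~\eqref{eq:simple} with $\Delta=0$ and $d=q(1-q)n$. Other extensions allow small clusters~\cite{acx,zc}, cluster-specific densities~\cite{jhdf}, or $O((p-q)K)$ arbitrary outliers~\cite{cl}. In the model of Feige and Kilian~\cite{fk}, the graph away from the cluster is chosen after the random edges are seen~\cite{csv,bks,bbks}. That adversary is stronger than ours away from the cluster. It cannot add edges that leave the cluster, so it cannot create overlaps.

\subsubsection{Overlapping clusters}
The closest work is that of Arora, Ge, Sachdeva and Schoenebeck~\cite{agss}; see also~\cite{bbbct}. They allow worst-case memberships under a gap assumption like ours, and their running time is also quasi-polynomial in the overlap. They require that clusters account for a constant fraction of the edges at each node, and their main results concern dense clusters. Near the threshold~\eqref{eq:csx}, almost every edge is background noise. The methods of~\cite{aghk,grs} tolerate this noise up to logarithmic factors, but they rely on random memberships throughout the graph. For random cliques, \cite{grs} allows more memberships per node than we do.

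\subsubsection{Techniques}
The regularizer $\log\det(I+Y)$ and its entrywise stability are due to Christiano~\cite{ch1}, in the context of online learning. His work on reputation systems~\cite{ch2} also compares a solution with the one that joins a set and cuts it off from the rest. Its error bound is global, whereas ours must scale with $|S|$. We also use hyperplane rounding~\cite{gw}, projected gradient steps~\cite{zink}, information bounds for adaptively chosen statistics~\cite{rz}, Grothendieck's inequality as in~\cite{gv}, lifted constraints~\cite{ls}, and the common-neighbor sampling of~\cite{agss}.

\section{Algorithm}\label{sec:algo}

Let $A$ be the adjacency matrix on the node set $V$, with $|V|=n$ and $a_{ii}=1$. We write $J$ for an all-one matrix, $\circ$ for the entrywise product, and $Y_U$ for the principal submatrix of $Y$ on $U$. The letter $e$ denotes an unordered pair of distinct nodes.

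The inputs are a size $K$, densities $p>q$, and overlap bounds $\Delta\ge0$ and $\omega\in(0,1)$. Theorem~\ref{thm:all} removes the need to know $K,p,q$. Put
\[
\mu=p-q,\qquad v=p(1-q),\qquad\delta=1-\omega,\qquad B=2(\Delta+1)/\delta,\qquad \ell=\log n+B^{c_0},
\]
where $c_0\ge1$ is an absolute constant. The algorithm uses the derived quantities
\begin{gather*}
\alpha=\frac{\delta}{128},\quad \epsilon=\frac{\alpha}{1000},\quad \gamma=\epsilon\mu K,\quad t=\frac{p+q}2,\quad t'=p-\frac{\delta\mu}4,\quad\zeta=\frac{\delta\sqrt\omega}{4},\\
D=\Big\lceil\frac{10^4(\Delta+1)}{\alpha}\Big\rceil,\quad k=\Big\lceil\frac{2\log(D/\alpha)}{\log(1/\omega)}\Big\rceil,\quad L=\Big\lceil\frac{2kD^2}{\alpha}\Big\rceil,\quad\tau=\frac{\alpha\zeta\mu K^2}{2L},\quad M=(2D)^k .
\end{gather*}
It has three stages, each with its own convex program.

{\bf Localization.} Let $\cY_V$ be the set of matrices $Y\succeq0$ indexed by $V$ with nonnegative entries, unit diagonal, and row sums at most $K$. For weights $W=(w_e)$ in $[0,1]$, consider
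\begin{equation}\label{eq:P1}
\max_{Y\in\cY_V}\quad f(Y):=\sum_e w_e(a_e-t)y_e+\gamma\log\det(I+Y).
\end{equation}
The objective is strictly concave, so the maximizer is unique. This program relaxes a partition problem, and a node with many memberships need not be grouped with the cluster we want. We therefore solve it repeatedly, lowering the weights of pairs that have already been grouped. The result is a set $U$ of at most $DK$ nodes that contains most of the cluster.

{\bf Covering.} Let $\gr{X}$ be the maximum of $\sum_{i,j}x_{ij}\langle u_i,u'_j\rangle$ over vectors of length at most one. This norm is semidefinite representable. Given $Z\in[0,1]^{U\times U}$, consider
\begin{equation}\label{eq:P2}
\begin{aligned}
\max_{Y,\Gamma}\quad&\sum_{i,j\in U}(1-z_{ij})y_{ij}\\
\text{s.t.}\quad&\gr{(J-Z)\circ Y\circ(A_U-pJ)-\Gamma}\le\tau,\qquad Y\succeq0,\quad 0\le y_{ij}\le1,\quad\Gamma_{ij}\ge0.
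\end{aligned}
\end{equation}
It covers as many new pairs as possible, subject to those pairs having density nearly $p$ or more on every large rectangle.

{\bf Clean-up.} Given an approximation $T$ of the cluster, find a symmetric $n\times n$ matrix $Y$ with
\begin{equation}\label{eq:P3}
\begin{gathered}
Y\succeq\diag(Y)\diag(Y)^\top,\qquad 0\le y_{ij}\le y_{jj},\qquad\sum_jy_{jj}=K,\qquad\sum_{i\in T}y_{ij}\ge\Big(1-\frac\delta8\Big)Ky_{jj}\quad\forall j,\\
\sum_{i<j}(a_{ij}-t')\,y_{ij}\,(z_i-z_j)^2\ge0\quad\forall z\in\mathbb R^n.
\end{gathered}
\end{equation}
Here $\diag(Y)$ is the vector of diagonal entries. The last line says that a signed Laplacian is positive semidefinite.

\begin{algorithm}[h]
\caption{One Trial}\label{alg}
\begin{enumerate}
\item Set $w^1_e=1$ for all $e$. For $l=1,\dots,D^3$, let $Y^l$ solve~\eqref{eq:P1} with weights $W^l$, let $\sigma^l\in\{\pm1\}^V$ be the signs of a fresh sample from $\mathcal N(0,I+Y^l)$, and let $w^{l+1}_{ij}$ be the point of $[0,1]$ nearest to $w^l_{ij}-D^{-2}\sigma_i^l\sigma_j^l$. Then pick a uniform node $i$ and set $U=\{j:\sum_ly^l_{ij}\ge D^2\}$.
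\item Set $Z^0=0$. For $l=1,\dots,L$, let $Y$ solve~\eqref{eq:P2} with $Z=Z^{l-1}$, and set $Z^l=Z^{l-1}+(J-Z^{l-1})\circ Y$. Then pick $i_1,\dots,i_k$ independently and uniformly from $U$, and set $T=\{j\in U:\prod_{s}z^L_{i_sj}\ge\frac12\}$.
\item Solve~\eqref{eq:P3} and set $\hat S=\{j:y_{jj}>\frac12\}$. Return $\hat S$ if $\mathbf 1_{\hat S}\mathbf 1_{\hat S}^\top$ satisfies~\eqref{eq:P3} and every other node has fewer than $t'K$ neighbors in $\hat S$. In all other cases return nothing.
\end{enumerate}
\end{algorithm}

The full algorithm runs $\lceil1600\,\ell Mn/K\rceil$ independent trials and lists the sets that are returned at least $100\ell$ times. If $\ell>n$, it outputs the empty list at once.

\subsection{Remarks about the Algorithm}

\subsubsection*{The output} The list may contain sets that were not planted. Each listed set is nevertheless a certified cluster of the observed graph: every cut inside it has density at least $t'$, and every outside node has density below $t'$ to it.

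\subsubsection*{The random update} In later rounds the weights depend on the noise they multiply. Sample splitting does not remove this dependence, because our adversary sees all the edges. We update through Gaussian samples because the regularizer is, up to scaling, the entropy of $\mathcal N(0,I+Y)$. Optimality in~\eqref{eq:P1} then bounds what a sample reveals about the noise at a cluster by a multiple of $K$, although the sample has $n$ coordinates.

\subsubsection*{Precision} As is customary, we treat convex programs as solved exactly and Gaussians as sampled exactly.

\section{The Local Cluster Model}\label{sec:model}

The model describes a single cluster $S$. Let $R=V\setminus S$. A \emph{cut pair} has one node in $S$ and one in $R$.

\begin{defn}\label{def}
A set $S$ of size $K$ is a \emph{$(p,q,d,\Delta,\omega)$-cluster} of the random graph $A$ if $A$ can be generated as follows.
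\begin{enumerate}
\item An arbitrary graph $A_R$ on $R$ is fixed.
\item Independently, each pair in $S$ becomes an edge with probability $p$, and each cut pair with some probability $q_{ij}\le q$. These satisfy $\sum_{j\in R}q_{ij}(1-q_{ij})\le d$ for all $i\in S$.
\item An adversary sees the whole graph. It may add any edges inside $S$ and delete any cut edges. It may also add at most $\Delta\mu K^2$ cut edges, of which at most $\omega\mu K$ meet any one node of $R$.
\end{enumerate}
\end{defn}

The added cut edges represent the other memberships of the nodes in $S$. For large $\Delta$ they far outweigh the $\mu K^2/2$ extra edges that distinguish $S$ itself. A bound $\omega<1$ is needed, since an outside node with $\mu K$ added edges can look like a member.

\subsection{Special Cases}
\begin{itemize}
\item {\bf Generalized stochastic blockmodel}~\cite[Definition~1]{csx}: each true cluster fits Definition~\ref{def} with $\Delta=0$ and $d=q(1-q)n$.
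\item {\bf Heterogeneous and hierarchical blockmodels:} each cluster, at each level, fits with $\Delta=0$ and its own $p,q,K,d$.
\item {\bf Overlapping clusters} of comparable sizes and densities: $\Delta$ is of the order of the number of memberships per node.
\item {\bf Planted colorings and cuts} ($p<q$): pass to the complement graph.
\end{itemize}

\section{Main Results: Performance Guarantees}\label{sec:main}

\subsection{Main Theorem}

\begin{thm}\label{thm:main}
There are absolute constants $c_0,c_1$ such that the following holds. Let $S$ be a $(p,q,d,\Delta,\omega)$-cluster of size $K$ with
\begin{equation}\label{eq:main}
(1-\omega)(p-q)K\ \ge\ c_1\Big(\sqrt d+\sqrt{p(1-q)K\ell/\omega}\Big),\qquad \ell=\log n+\Big(\frac{2(\Delta+1)}{1-\omega}\Big)^{c_0}.
\end{equation}
Then with probability at least $1-e^{-10\ell}\ge1-n^{-10}$, the output list contains $S$. The list has at most $24Mn/K$ members, and the running time is $n^{O(1)}M$, where
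\[
M=B^{O(1+\log B/\log(1/\omega))}.
\]
\end{thm}

For fixed $\omega$, the time is polynomial up to $\Delta=\exp(O(\sqrt{\log n}))$. If $\omega\le(\Delta+2)^{-c}$ for a fixed $c>0$, it is polynomial for every $\Delta$.

The next theorem recovers all clusters at once, without their sizes or densities. Let the edges of $A$ be independent with arbitrary probabilities $p_{ij}$. Fix $\Delta$ and $\omega$. Call a set $S$ of size $K$ \emph{admissible} if there are $0\le q<p\le1$, which may depend on $S$, such that:
\begin{enumerate}
\item[(a)] $p_{ij}\ge p$ for all distinct $i,j\in S$;
\item[(b)] $\sum_{i\in S}(p_{ij}-q)_+\le\omega\mu K$ for each $j\notin S$, and $\sum_{i\in S,j\notin S}(p_{ij}-q)_+\le\Delta\mu K^2$;
\item[(c)] condition~\eqref{eq:main} holds with $5c_0$ and $8c_1$ in place of $c_0$ and $c_1$, and with $d=\min\{q(1-q)n,\ \max_{i\in S}\sum_{j\notin S}p_{ij}\}$.
\end{enumerate}

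\begin{thm}\label{thm:all}
There is an algorithm that takes only $A$, $\Delta$ and $\omega$, runs in time $n^{O(1)}B^{O(1+\log B/\log(1/\omega))}$, and with probability at least $1-n^{-5}$ outputs a list containing every admissible set.
\end{thm}

We now discuss tightness. Take $\Delta=0$, a uniform background, and $p(1-q)=O(q(1-q))$. The term $\sqrt{vK\log n}$ is then necessary for any algorithm~\cite{cx}. The term $\sqrt d$ is the conjectured computational threshold for $K\ge\sqrt n$; see~\cite{csx,cx}, and~\cite{sw} for evidence from low-degree polynomials. The quasi-polynomial dependence on $\Delta$ is necessary with no complexity assumption.

\begin{thm}\label{thm:lower}
For every large $\Delta$ there is a graph on $\Delta^{O(1)}$ nodes in which $\Delta^{\Omega(\log\Delta)}$ distinct sets of a common size are $(1,0,0,\Delta,0.95)$-clusters satisfying~\eqref{eq:main}. Hence any algorithm with the recovery guarantee of Theorem~\ref{thm:main} needs time $\Delta^{\Omega(\log\Delta)}$.
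\end{thm}

\subsection{Consequences and Comparison with Literature}

\subsubsection{Overlapping blockmodel}
Take any family of clusters with sizes in $[K,sK]$, where $s\ge2$. Suppose each node lies in at most $s$ clusters, and any two clusters share at most $K/s^2$ nodes. Let $m_{ij}$ be the number of clusters that contain both $i$ and $j$. Let the edges be independent, with $p\le p_{ij}\le q+m_{ij}(p-q)$ if $m_{ij}\ge1$, and $p_{ij}\le q$ otherwise.

\begin{cor}
There is an absolute constant $c$ such that, with probability at least $1-n^{-5}$, all these clusters are listed in polynomial time provided
\[
(p-q)^2K^2\ge c\big(q(1-q)n+s^{c}\,p(1-q)K\log n\big).
\]
\end{cor}
\begin{proof}
For a cluster $S$, we have $\sum_{j}m_{ij}\le s^2K$ for $i\in S$, and $\sum_{i\in S}m_{ij}\le K/s$ for $j\notin S$. Apply Theorem~\ref{thm:all} with $\Delta=s^2$ and $\omega=1/s$.
\end{proof}
When $s^c\log n\le n/K$, this condition follows from~\eqref{eq:csx}. The background degree may be of order $(p-q)^2K^2$, whereas~\cite{agss} requires it to be at most of the order of the total in-cluster degree.

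\subsubsection{Hierarchies and non-uniform densities}
Take $\Delta=0$ and $\omega=\frac12$ in Theorem~\ref{thm:all}. Every cluster at every level is listed in polynomial time once its own parameters satisfy $(p-q)K\gtrsim\sqrt d+\sqrt{vK\log n}$. Clusters that fail this condition have no effect on those that satisfy it. A cluster that is densely tied only to its siblings pays for its actual degree $d$, which can be much smaller than $qn$.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof1}

Let $\partial$ be the set of pairs that meet $S$. For $e\in\partial$, let $a^0_e$ be the edge indicator after step~2 of Definition~\ref{def}. Put $g_e=a_e^0-\E a_e^0$ and $v_e=\E g_e^2$. Let $G$ be the symmetric matrix with these entries on $\partial$ and zeros elsewhere. Let $x_e$ indicate the cut edges added by the adversary. Then
\begin{equation}\label{eq:dom}
a_e\ge p+g_e\quad(e\subset S),\qquad a_e\le q+g_e+x_e\quad(e\text{ a cut pair}).
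\end{equation}

We may assume $v_e\le v$ for all $e$. Indeed, $p(1-p)\le v$ and $q(1-q)\le v$. If $q_{ij}(1-q_{ij})>q(1-q)$, we raise $q_{ij}$ to $q$, which lowers the variance, and let the adversary delete the surplus edges.

Since $\log(1/\omega)\ge\delta$ and $B\ge2$, the numbers $1/\alpha,D,k,L$ are bounded by fixed powers of $B$. We can therefore fix $c_0$ so that
\begin{equation}\label{eq:ell}
\ell\ge\max\big\{D^3(12+\Delta/\epsilon),\ L^5/\alpha^2,\ \log(24M)\big\}.
\end{equation}
Since $\mu\le v\le1$, condition~\eqref{eq:main} gives
\begin{equation}\label{eq:useful}
K\ge vK\ge\mu K\ge\frac{\mu^2K}{v}\ge\frac{c_1^2\ell}{\omega\delta^2},\qquad
\gamma\ge\frac{c_1}{128000}\big(\sqrt d+\sqrt{vK\ell}\big),\qquad
\zeta\mu K\ge\frac{c_1}4\sqrt{vK\ell}.
\end{equation}
Below, $c$ denotes absolute constants that do not depend on $c_1$, and $c_1$ is sufficiently large. \emph{With high probability} (w.h.p.) means with probability at least $1-4e^{-12\ell}$ over $G$, for all actions of the adversary at once.

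\subsection{The Three Steps}

There is one proposition for each stage of Algorithm~\ref{alg}.

\begin{prop}[Localization]\label{p:loc}
We always have $|U|\le DK$. W.h.p., the graph is such that stage~1 gives $|S\cap U|\ge(1-\alpha)K$ with probability at least $K/(4n)$.
\end{prop}

\begin{prop}[Covering]\label{p:cov}
W.h.p., the following holds for every $U$ with $|U|\le DK$ and $|S\cap U|\ge(1-\alpha)K$: stage~2 gives $|T\triangle S|\le\delta K/8$ with probability at least $1/(2M)$.
\end{prop}

\begin{prop}[Clean-up]\label{p:clean}
W.h.p., stage~3 returns $S$ for every $T$ with $|T\triangle S|\le\delta K/8$.
\end{prop}

On these three events, each trial returns $S$ with probability at least $K/(8Mn)$. The expected number of such trials is at least $200\ell$. By Chernoff's bound, $S$ is listed except with probability $e^{-25\ell}$. The total failure probability is at most $12e^{-12\ell}+e^{-25\ell}\le e^{-10\ell}$. The list size and the running time follow from the number of trials. It remains to prove the propositions.

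\subsection{A Local Optimality Inequality}

We first study~\eqref{eq:P1} for fixed weights. Let $f_R$ be the objective of the same program on the graph $A_R$, with feasible set $\cY_R$. Let $Y^\circ$ be its maximizer. Note that $Y^\circ$ depends only on $A_R$ and on the weights within $R$.

\begin{lem}\label{l:local}
For each fixed $W$ there is an event, determined by $G$ and of probability at least $1-e^{-40K\ell}$, on which the maximizer $\hat Y$ of~\eqref{eq:P1} satisfies
\begin{equation}\label{eq:local}
\frac\mu4\sum_{e\subset S}w_e(1-\hat y_e)+\gamma\,\KL\big(\mathcal N(0,I+\hat Y_R)\,\big\Vert\,\mathcal N(0,I+Y^\circ)\big)\le12\gamma K+\sum_{\cut}x_ew_e\hat y_e .
\end{equation}
\end{lem}
We call $W$ \emph{good} when this event occurs.

\begin{proof}
{\bf (1) Two properties of the regularizer.} If $Y\in\cY_V$, then $Y_R\in\cY_R$. The Schur complement of $I+Y_R$ in $I+Y$ is a $K\times K$ matrix that dominates $I$ and has diagonal entries at most $2$. By Hadamard's inequality,
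\begin{equation}\label{eq:schur}
0\le\log\det(I+Y)-\log\det(I+Y_R)\le K.
\end{equation}

Next let $\Sigma=I+Y$, and let $X$ be symmetric. The second derivative of $-\log\det$ at $\Sigma$ in the direction $X$ is $\Vert\Sigma^{-1/2}X\Sigma^{-1/2}\Vert_F^2$. The columns of $\Sigma^{1/2}$ have squared length $2$, so this is at least $X_{ij}^2/4$ for every $i,j$.

Now let $h$ be any affine function plus $\gamma\log\det(I+Y)$, and let $\bar Y$ maximize it over $\cY_V$. By the bound just shown, $h(Y)\le h(\bar Y)-\gamma(y_e-\bar y_e)^2/8$ for all $Y\in\cY_V$ and all $e$. Define $r_e(Y)=1-y_e$ for $e\subset S$, and $r_e(Y)=y_e$ for cut pairs. Then $r_e\in[0,1]$, and for every real $s$,
\begin{equation}\label{eq:smooth}
\max_{Y\in\cY_V}\{h(Y)+s\,r_e(Y)\}\le h(\bar Y)+s\,r_e(\bar Y)+2s^2/\gamma .
\end{equation}

{\bf (2) Revealing the noise one pair at a time.} Let $\beta=\mu/(4v)\le\frac14$. Put $\xi_e=-g_e-\beta v_e$ for $e\subset S$, and $\xi_e=g_e-\beta v_e$ for cut pairs. Enumerate $\partial$ as $e_1,e_2,\dots$, and define
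\[
H_j=\max_{Y\in\cY_V}\Big\{\sum_{e\subset R}w_e(a_e-t)y_e+\gamma\log\det(I+Y)+2\sum_{i\le j}w_{e_i}\xi_{e_i}r_{e_i}(Y)\Big\}.
\]
For $e=e_j$, inequality~\eqref{eq:smooth} gives $H_j-H_{j-1}\le2\rho\xi_e+8\xi_e^2/\gamma$, where $\rho\in[0,1]$ is determined by the earlier pairs.

Condition on the earlier pairs. Since $\exp(z)\le1+z+z^2$ for $|z|\le1$,
\[
\E\exp(\beta\rho\xi_e)\le\exp(\beta^2\rho^2v_e-\beta^2\rho v_e)\le1 .
\]
Also $4\beta\xi_e^2/\gamma\le1$ and $\E\xi_e^2\le\frac54v_e$. Since $\exp(z)\le1+2z$ on $[0,1]$, we get $\E\exp(4\beta\xi_e^2/\gamma)\le\exp(10\beta v_e/\gamma)$. By Cauchy--Schwarz,
\[
\E\exp\Big(\frac\beta4(H_j-H_{j-1})\Big)\le\exp\Big(\frac\beta4\cdot\frac{20v_e}{\gamma}\Big).
\]

By~\eqref{eq:useful}, $\sum_\partial v_e\le K(d+vK)\le K\gamma^2$. We multiply the conditional bounds and apply Markov's inequality. This shows that $H_{|\partial|}\le H_0+21\gamma K$, except with probability
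\[
\exp(-\beta\gamma K/4)=\exp\big(-\epsilon\mu^2K^2/(16v)\big)\le e^{-40K\ell}.
\]
This is the event in the lemma. Let $\mathcal D=f_R(Y^\circ)-f_R(\hat Y_R)$. By~\eqref{eq:schur}, we have $H_0\le f_R(Y^\circ)+\gamma K$ and $H_{|\partial|}\ge f_R(\hat Y_R)+2\sum_\partial w_e\xi_er_e(\hat Y)$. On the event, therefore,
\begin{equation}\label{eq:noise}
\sum_\partial w_e\xi_er_e(\hat Y)\le\mathcal D/2+11\gamma K.
\end{equation}

{\bf (3) Optimality.} The block-diagonal matrix with blocks $J$ on $S$ and $Y^\circ$ on $R$ lies in $\cY_V$. Comparing its objective value with that of $\hat Y$, and using~\eqref{eq:schur}, gives
\[
\mathcal D\le\gamma K+\sum_{e\subset S}w_e(t-a_e)r_e(\hat Y)+\sum_\cut w_e(a_e-t)r_e(\hat Y).
\]
By~\eqref{eq:dom} and $\beta v_e\le\mu/4$, we have $t-a_e\le\xi_e-\mu/4$ inside $S$, and $a_e-t\le\xi_e+x_e-\mu/4$ on the cut. Together with~\eqref{eq:noise}, this yields
\[
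\frac{\mathcal D}2+\frac\mu4\sum_\partial w_er_e(\hat Y)\le12\gamma K+\sum_\cut x_ew_e\hat y_e.
\]
Finally, let $\Sigma=I+\hat Y_R$ and $\Sigma_\circ=I+Y^\circ$. Then
\[
\mathcal D=\langle\nabla f_R(Y^\circ),Y^\circ-\hat Y_R\rangle+\gamma\big[\log\det\Sigma_\circ-\log\det\Sigma+\mathrm{tr}\,\Sigma_\circ^{-1}(\Sigma-\Sigma_\circ)\big].
\]
The first term is nonnegative by the optimality of $Y^\circ$. The bracket is twice the divergence in~\eqref{eq:local}. The lemma follows.
\end{proof}

\subsection{Proof of Proposition~\ref{p:loc} (Localization)}

Each row of $\sum_lY^l$ sums to at most $D^3K$, so $|U|\le DK$. Write $N=D^3$ and $\eta=D^{-2}$.

{\bf (1) All the weights are likely to be good.} A \emph{history} is a sequence $(\sigma^1_R,\dots,\sigma_R^{l-1})$ of sign vectors on $R$, with $1\le l\le N$. It determines $W^l$ within $R$. Together with the signs on $S$, it determines all of $W^l$. Call the history \emph{bad} if some choice of the signs on $S$ makes $W^l$ not good. Let $\mathcal B$ be the set of sequences $(\sigma_R^1,\dots,\sigma_R^N)$ that have a bad prefix. By Lemma~\ref{l:local} and~\eqref{eq:ell}, each fixed sequence lies in $\mathcal B$ with probability at most $N2^{NK}e^{-40K\ell}\le e^{-38K\ell}$.

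Let $\mathsf Q$ be the law of the sign sequence when stage~1 is run on the graph $A_R$ alone. This law does not depend on $G$. Hence $\E\,\mathsf Q(\mathcal B)\le e^{-38K\ell}$, and w.h.p.
\[
\mathsf Q(\mathcal B)\le e^{-19K\ell}.
\]
Fix such a $G$, and fix the action of the adversary. From now on, probabilities refer to the algorithm.

Let $\mathsf P$ be the law of the sign sequence on $R$ that follows the actual run until the history first becomes bad, and follows the transitions of $\mathsf Q$ afterwards. Then $\mathsf P(\mathcal B)$ is the probability that the actual run meets a bad history.

Consider a history that is not bad. Whatever the past signs on $S$ are, \eqref{eq:local} bounds the divergence between the Gaussians on $R$ in the two runs by
\[
12K+\Delta\mu K^2/\gamma=(12+\Delta/\epsilon)K.
\]
Taking signs does not increase the divergence. By convexity, neither does averaging over the past signs on $S$. The chain rule and~\eqref{eq:ell} now give $\KL(\mathsf P\Vert\mathsf Q)\le K\ell$. Applying data processing to the indicator of $\mathcal B$, we obtain
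\[
\mathsf P(\mathcal B)\le\frac{\KL(\mathsf P\Vert\mathsf Q)+\log2}{\log(1/\mathsf Q(\mathcal B))}\le\frac2{19}<\frac18 .
\]
So with probability at least $7/8$, every $W^l$ is good. In that case, summing~\eqref{eq:local} over the rounds gives
\begin{equation}\label{eq:sumw}
\sum_l\sum_{e\subset S}w^l_e\le48\epsilon NK^2+\Xi,\qquad\Xi:=\sum_l\Big(\sum_{e\subset S}w^l_ey^l_e+\frac4\mu\sum_\cut x_ew_e^ly_e^l\Big).
\end{equation}

{\bf (2) No pair contributes for long.} For $e=\{i,j\}$, the mean of $\sigma^l_i\sigma^l_j$ given the past is
\[
\kappa_e^l=\tfrac2\pi\arcsin(y_e^l/2)\in[\,y_e^l/\pi,\ y_e^l/3\,].
\]
We have $(w_e^{l+1})^2\le(w_e^l-\eta\sigma_i^l\sigma_j^l)^2$. Taking expectations and summing over $l$ gives $2\eta\,\E\sum_lw_e^l\kappa_e^l\le1+N\eta^2\le2$. Thus $\E\sum_lw^l_ey^l_e\le\pi D^2$ for every pair $e$. It follows that $\E\,\Xi\le13(\Delta+1)D^2K^2$. With probability at least $7/8$, then,
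\begin{equation}\label{eq:Xi}
\Xi\le104(\Delta+1)D^2K^2.
\end{equation}

{\bf (3) Few pairs of $S$ are missed.} Call $e\subset S$ \emph{missed} if $\sum_ly_e^l<D^2$. Call it \emph{erratic} if the martingale $\sum_{m\le l}(\sigma_i^m\sigma_j^m-\kappa_e^m)$ exceeds $D^2/12$ in absolute value for some $l\le N$. By Doob's inequality, a pair is erratic with probability at most $144/D$. So with probability at least $7/8$, there are at most $576K^2/D$ erratic pairs.

Let $e$ be missed and not erratic, and fix $l\le N$. Let $l_0\le l$ be the last round with $w_e^{l_0}=1$. The weight is not clipped from above between $l_0$ and $l$. Hence
\[
w_e^l\ge1-\eta\sum_{m=l_0}^{l-1}\sigma_i^m\sigma_j^m\ge1-\frac13-\frac16=\frac12 .
\]
Such a pair contributes at least $N/2$ to the left side of~\eqref{eq:sumw}. By~\eqref{eq:sumw} and~\eqref{eq:Xi}, with probability at least $5/8$ the number of missed pairs is at most
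\[
\Big(\frac{576}D+96\epsilon+\frac{208(\Delta+1)}D\Big)K^2\le\frac{\alpha K^2}4 .
\]
In that case at least $K/2$ nodes of $S$ lie in at most $\alpha K$ missed pairs each. Stage~1 picks one of them with probability at least $K/(2n)$. This proves Proposition~\ref{p:loc}.

\subsection{Proof of Proposition~\ref{p:cov} (Covering)}

Let $S'=S\cap U$ and $m=\lceil\alpha K\rceil$. Each matrix $J-Z^l$ is an entrywise product of at most $L$ matrices $J-Y$, where $Y\succeq0$ has entries in $[0,1]$. Lemma~\ref{l:prod} in the appendix bounds the noise against all such products at once.

{\bf (1) Noise bounds.} Apply Lemma~\ref{l:prod} with $u=12\ell$ to the upper and lower triangles of $G_S$. Apply it with $u=13m\ell$ to each of the at most $n^m$ blocks $S\times X$, where $X\subset R$ and $|X|=m$. By~\eqref{eq:ell} and~\eqref{eq:useful}, w.h.p. the following hold for all $U$, all $l$, and all such $X\subset U$:
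\begin{align}
\gr{(J-Z^l)_{S'}\circ G_{S'}}&\le cL^{3/2}\sqrt{vK^3}\le\tau,\label{eq:in}\\
\sum_{i\in S',j\in X}z^L_{ij}g_{ij}&\le c\big(L^{3/2}\sqrt{vK^3}+m\sqrt{vK\ell}\big)\le\tfrac25\zeta\mu Km.\label{eq:out}
\end{align}
In~\eqref{eq:out} we wrote $Z^L=J-(J-Z^L)$ and used the lemma for both terms.

{\bf (2) The cluster is covered.} By~\eqref{eq:dom}, the matrix $A_{S'}-pJ-G_{S'}$ is entrywise nonnegative. So by~\eqref{eq:in}, $Y=\mathbf 1_{S'}\mathbf 1_{S'}^\top$ is feasible for~\eqref{eq:P2} in every round. Each round therefore increases the sum of the entries of $Z$ by at least $\sum_{i,j\in S'}(1-z^L_{ij})$. That sum of entries never exceeds $|U|^2$. Hence
\begin{equation}\label{eq:covered}
\sum_{i,j\in S'}(1-z^L_{ij})\le D^2K^2/L .
\end{equation}

{\bf (3) Few outside nodes are covered.} Call $j\in U\setminus S$ \emph{heavy} if $\sum_{i\in S'}z^L_{ij}>\sqrt\omega\,|S'|$. Suppose there is a set $X$ of $m$ heavy nodes. Test the norm constraint in~\eqref{eq:P2} on the rectangle $S'\times X$, and sum over the rounds. This gives
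\[
\sum_{S'\times X}z^L_{ij}(a_{ij}-p)\ge-L\tau\ge-\tfrac12\zeta\mu Km.
\]
On the other hand, $a_{ij}-p\le g_{ij}+x_{ij}-\mu$ on the cut. Also $\sqrt\omega(1-\alpha)-\omega\ge\sqrt\omega(\delta/2-\alpha)\ge\zeta$. By~\eqref{eq:out}, the same sum is at most
\[
\tfrac25\zeta\mu Km+\omega\mu Km-\sqrt\omega(1-\alpha)\mu Km\le-\tfrac35\zeta\mu Km .
\]
This is a contradiction. So there are fewer than $\alpha K$ heavy nodes.

{\bf (4) Sampling.} With probability at least $(2D)^{-k}=1/M$, all of $i_1,\dots,i_k$ lie in $S'$. Condition on this event, so that they are independent and uniform in $S'$. Let $\pi_j=\prod_sz^L_{i_sj}$.

Since $1-\pi_j\le\sum_s(1-z^L_{i_sj})$, Markov's inequality and~\eqref{eq:covered} give $\E|S'\setminus T|\le4kD^2K/L\le2\alpha K$. A node $j\in U\setminus S$ that is not heavy has $\E\pi_j\le\omega^{k/2}\le\alpha/D$. So in expectation at most $2\alpha K$ such nodes enter $T$. Adding the heavy nodes and $S\setminus S'$, we get $\E|T\triangle S|\le6\alpha K$. Hence $|T\triangle S|\le16\alpha K=\delta K/8$ with conditional probability at least $1/2$. This proves Proposition~\ref{p:cov}.

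\subsection{Proof of Proposition~\ref{p:clean} (Clean-up)}

The variances in each row of $G$ sum to at most $d+vK$. By Lemma~\ref{l:spec}, Bernstein's inequality and~\eqref{eq:useful}, w.h.p.
\begin{equation}\label{eq:spec}
\Vert G\Vert\le\gamma\qquad\text{and}\qquad\Big|\sum_{i\in S}g_{ij}\Big|\le\gamma\quad\text{for all }j\in V.
\end{equation}

{\bf (1) Feasibility.} The matrix $\mathbf 1_S\mathbf 1_S^\top$ satisfies the first line of~\eqref{eq:P3}, because $|T\cap S|\ge(1-\delta/8)K$. For the second line, we may assume that $z$ is supported on $S$ and sums to zero. By~\eqref{eq:dom} and~\eqref{eq:spec},
\[
\sum_{\{i,j\}\subset S}(a_{ij}-t')(z_i-z_j)^2\ge\frac{\delta\mu K}{4}\Vert z\Vert^2+\sum_{j\in S}z_j^2\sum_{i\in S}g_{ij}-z^\top Gz\ge\Big(\frac{\delta\mu K}4-2\gamma\Big)\Vert z\Vert^2\ge0.
\]

{\bf (2) Uniqueness.} Let $Y$ be any solution of~\eqref{eq:P3}, and put
\[
\theta=\sum_{j\in R}y_{jj}=\sum_{i\in S}(1-y_{ii}).
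\]
Taking $z=\mathbf 1_S$ in~\eqref{eq:P3} and using~\eqref{eq:dom} gives
\begin{equation}\label{eq:test}
0\le\sum_\cut g_{ij}y_{ij}+\sum_\cut x_{ij}y_{ij}-\Big(1-\frac\delta4\Big)\mu\sum_\cut y_{ij},
\end{equation}
where $i\in S$ and $j\in R$. Since $y_{ij}\le y_{jj}$, the second sum is at most $(1-\delta)\mu K\theta$. For each $j\in R$,
\[
\sum_{i\in S}y_{ij}\ge\sum_{i\in T}y_{ij}-|T\setminus S|\,y_{jj}\ge(1-\delta/4)Ky_{jj}.
\]
So the third sum is at least $(1-\delta/4)K\theta$.

For the first sum, the semidefinite constraint provides a unit vector $u_0$ and vectors $u_i$ with $\langle u_i,u_j\rangle=y_{ij}$ and $\langle u_0,u_j\rangle=y_{jj}$. Thus $y_{ij}=y_{jj}-\langle u_0-u_i,u_j\rangle$, and
\[
\sum_{i\in S}\Vert u_0-u_i\Vert^2=\sum_{j\in R}\Vert u_j\Vert^2=\theta.
\]
By~\eqref{eq:spec}, the first sum is at most $2\gamma\theta$. Substituting the three bounds in~\eqref{eq:test} gives $0\le(2\epsilon-\delta/2)\mu K\theta$. Hence $\theta=0$. Since every $y_{jj}$ lies in $[0,1]$, it follows that $\hat S=S$.

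Finally, a node of $R$ has at most $qK+\gamma+\omega\mu K<t'K$ neighbors in $S$, so $S$ is returned. This proves Proposition~\ref{p:clean} and completes the proof of Theorem~\ref{thm:main}.

\section{Proof of Theorem~\ref{thm:all}}

Put $\Delta'=4\Delta+2$ and $\omega'=\omega^{1/4}$. Use primes for the quantities derived from these. Then $\delta'\ge\delta/4$ and $B'\le16B\le B^5$. So $\ell'\le\bar\ell:=\log n+B^{5c_0}$.

Run the algorithm of Theorem~\ref{thm:main} with $\Delta'$ and $\omega'$, for every $K\le n$ and all $p'>q'$ in $\{0,\frac1n,\dots,1\}$. Output the union of the lists. There are at most $e^{3\ell'}$ runs. By~\eqref{eq:ell}, each list has at most $e^{2\ell'}$ members.

Fix an admissible set $S$ with densities $p$ and $q$. As in~\eqref{eq:useful}, we have $\mu K\ge c_1^2\bar\ell/(\omega\delta^2)$, and in particular $\mu\ge8/(\delta n)$. Round $p$ down and $q$ up to the grid. The new gap satisfies $\mu'\ge(1-\delta/4)\mu\ge\omega^{1/4}\mu$, and $v'\le v$. By~(c), condition~\eqref{eq:main} holds for the primed parameters.

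Write $a_{ij}=\mathbf 1\{u_{ij}\le p_{ij}\}$ with independent uniform variables $u_{ij}$, and condition on $A_R$. Inside $S$, set $a^0_{ij}=\mathbf 1\{u_{ij}\le p'\}$. On the cut, set
\[
a_{ij}^0=\mathbf 1\{u_{ij}\le q_{ij}\},\qquad x_{ij}=\mathbf 1\{q<u_{ij}\le p_{ij}\}.
\]
Here we take $q_{ij}=q$ if $d=q(1-q)n$, and $q_{ij}=\min\{p_{ij},q\}$ otherwise. Then $a\ge a^0$ inside $S$, and $a\le a^0+x$ on the cut.

By~(b) and Bernstein's inequality, except with probability $e^{-10\bar\ell}$,
\begin{align*}
\sum_{i\in S}x_{ij}&\le\omega\mu K+c\Big(\sqrt{\omega\mu K\bar\ell}+\bar\ell\Big)\le\sqrt\omega\,\mu K\le\omega'\mu'K\qquad\text{for all }j\in R,\\
\sum_\cut x_{ij}&\le2\Delta\mu K^2+c\bar\ell\le\Delta'\mu'K^2 .
\end{align*}
On this event, $A$ coincides with a graph in which $S$ is a $(p',q',d,\Delta',\omega')$-cluster. By Theorem~\ref{thm:main}, $S$ is listed with probability at least $1-2e^{-10\ell'}\ge\frac12$.

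The output never has more than $e^{5\ell'}$ members. So there are at most $2e^{5\ell'}$ admissible sets. By a union bound, all of them are listed except with probability $4e^{-5\ell'}\le n^{-5}$.

\section{Proof of Theorem~\ref{thm:lower}}\label{sec:proof3}

Balcan et al.~\cite{bbbct} observed that a random graph contains quasi-polynomially many small communities. We enlarge such communities until they satisfy~\eqref{eq:main}.

Let $N=\lfloor\Delta\rfloor$ and $s=\lceil\frac32\log_2N\rceil$. Fix a set of $s$ nodes in the random graph $G(N,\frac12)$. It is a clique with probability $2^{-\binom s2}$. Independently of this, a given outside node has more than $0.95s$ neighbors in it with probability at most $2^{-0.7s}\le N^{-1.05}$, by Chernoff's bound. For large $N$, the expected number of $s$-cliques with no such outside node is therefore at least
\[
\tfrac12(N/s)^s\,2^{-s^2/2}=2^{(3/8-o(1))\log_2^2N}.
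\]

Fix a graph with at least this many. Replace each node by a clique of size $b$, and each edge by a complete bipartite graph. Each of the $s$-cliques becomes a clique $S$ of size $K=sb$. Regard all its cut edges as added by the adversary. There are at most $KNb\le\Delta K^2$ of them, and at most $0.95K$ meet any outside node. So $S$ is a $(1,0,0,\Delta,0.95)$-cluster. Condition~\eqref{eq:main} holds when $b$ is a large enough fixed power of $N$.

An algorithm that lists each of these sets with probability at least $\frac12$ has expected output size $\Delta^{\Omega(\log\Delta)}$.

\section{Conclusion}

The recovery condition of Chen, Sanghavi and Xu does not depend on disjointness, on common density bounds, or on a model for the rest of the graph. It can be checked one cluster at a time. Overlap costs running time and an additive term beside $\log n$, and leaves the leading term unchanged.

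Two limitations remain. First, the graph away from $S$ must be independent of the random edges at $S$. The semi-random adversary of~\cite{csx} may make adaptive monotone changes there, and the adversary of~\cite{fk} may make arbitrary ones; our theorems do not cover such changes. Second, we have not optimized the exponent $c_0$ or the constants, and the algorithm as stated is not practical. It is natural to ask whether $\ell$ can be taken nearly linear in $\Delta$, which would allow overlap almost as large as $n/K$.

\appendix[Technical Lemmas]

The first lemma is from~\cite[Corollary~3.12 and Remark~3.13]{bvh}.

\begin{lem}\label{l:spec}
Let $G$ be a symmetric $n\times n$ matrix whose entries on and above the diagonal are independent, centered, and bounded by $1$ in absolute value. Suppose the variances in each row sum to at most $\sigma^2$. Then $\mathbb P(\Vert G\Vert>5\sigma+u)\le n\exp(-u^2/c)$ for all $u\ge0$.
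\end{lem}

The second lemma controls entrywise products of $L$ semidefinite factors, at a cost polynomial in $L$.

\begin{lem}\label{l:prod}
Let $G$ be a $K\times m$ matrix, $m\le K$, with independent centered entries that are bounded by $1$ in absolute value and have variance at most $v$. For $L\ge1$, let
\[
\Phi=\sup\ \sum_{i,j}g_{ij}\,y^0_{ij}\prod_{l=1}^L(1-y_{ij}^l).
\]
The supremum is over all $y^l_{ij}=\langle b_i^l,\tilde b_j^l\rangle$ given by vectors of length at most one, with $y_{ij}^l\ge0$ for $l\ge1$. Then with probability at least $1-e^{-u}$,
\[
\Phi\le c\big(L^{3/2}\sqrt{vK^3}+\sqrt{vKmu}+u\big).
\]
\end{lem}

\begin{proof}
We use Maurer's contraction inequality~\cite{maurer}. It states that for $\lambda$-Lipschitz functions $h_i$ on a Euclidean space, a family of tuples of vectors $(z_i)$, and independent uniform signs $\chi$,
\[
\E\sup\sum_i\chi_ih_i(z_i)\le\sqrt2\,\lambda\,\E\sup\sum_{i,l}\chi_{il}z_{il}.
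\]
The function $\varphi(y)=y_0\prod_{l\ge1}(1-y_l)$ is $\sqrt{L+1}$-Lipschitz on $[-1,1]\times[0,1]^L$. Extend it to $\mathbb R^{L+1}$ by projecting onto this box. Symmetrize $\Phi$ and condition on $G$. Apply the inequality with $z_{ij}=g_{ij}(y^0_{ij},\dots,y^L_{ij})$ and $h_{ij}(z)=g_{ij}\varphi(z/g_{ij})$, omitting the entries with $g_{ij}=0$. This gives
\[
\E\Phi\le2\sqrt2\,(L+1)^{3/2}\,\E\gr{\chi\circ G}.
\]
By Grothendieck's inequality, $\gr{X}\le2\max s^\top Xs'$, where the maximum is over sign vectors $s,s'$. There are at most $4^K$ pairs $(s,s')$. The sub-Gaussian maximal inequality therefore gives $\E\gr{\chi\circ G}\le4\sqrt K\,\E\Vert G\Vert_F\le4\sqrt{vK^3}$.

Finally, $\Phi$ is a supremum of sums of independent centered terms. Each term is bounded by $1$, and each sum has variance at most $vKm$. Talagrand's inequality, in the form of~\cite{kr}, gives
\[
\mathbb P(\Phi\ge\E\Phi+z)\le\exp\Big(-\frac{z^2}{2(vKm+2\E\Phi)+3z}\Big).
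\]
Taking $z=c(\E\Phi+\sqrt{vKmu}+u)$ completes the proof.
\end{proof}

\begin{thebibliography}{99}
\bibitem{csx} Y. Chen, S. Sanghavi, and H. Xu, ``Improved graph clustering,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, 2014. arXiv:1210.3335.
\bibitem{cx} Y. Chen and J. Xu, ``Statistical-computational tradeoffs in planted problems and submatrix localization with a growing number of clusters and submatrices,'' \emph{J. Mach. Learn. Res.}, vol.~17, 2016.
\bibitem{csv} M. Charikar, J. Steinhardt, and G. Valiant, ``Learning from untrusted data,'' in \emph{STOC}, 2017.
\bibitem{bbks} J. B{\l}asiok, R.-D. Buhai, P. K. Kothari, and D. Steurer, ``Semirandom planted clique and the restricted isometry property,'' in \emph{FOCS}, 2024.
\bibitem{aghk} A. Anandkumar, R. Ge, D. Hsu, and S. M. Kakade, ``A tensor approach to learning mixed membership community models,'' \emph{J. Mach. Learn. Res.}, vol.~15, 2014.
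\bibitem{grs} A. G\"obel, J. Ruff, and L. Schiller, ``Robust algorithms for finding cliques in random intersection graphs via sum-of-squares,'' arXiv:2511.20376, 2025.
\bibitem{agss} S. Arora, R. Ge, S. Sachdeva, and G. Schoenebeck, ``Finding overlapping communities in social networks: Toward a rigorous approach,'' in \emph{EC}, 2012.
\bibitem{acx} N. Ailon, Y. Chen, and H. Xu, ``Breaking the small cluster barrier of graph clustering,'' in \emph{ICML}, 2013.
\bibitem{zc} M. Zurek and Y. Chen, ``Gap-free clustering: Sensitivity and robustness of SDP,'' in \emph{COLT}, 2024.
\bibitem{jhdf} A. Jalali, Q. Han, I. Dumitriu, and M. Fazel, ``Relative density and exact recovery in heterogeneous stochastic block models,'' arXiv:1512.04937, 2015.
\bibitem{cl} T. T. Cai and X. Li, ``Robust and computationally feasible community detection in the presence of arbitrary outlier nodes,'' \emph{Ann. Statist.}, vol.~43, 2015.
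\bibitem{fk} U. Feige and J. Kilian, ``Heuristics for semirandom graph problems,'' \emph{J. Comput. Syst. Sci.}, vol.~63, 2001.
\bibitem{bks} R.-D. Buhai, P. K. Kothari, and D. Steurer, ``Algorithms approaching the threshold for semi-random planted clique,'' in \emph{STOC}, 2023.
\bibitem{bbbct} M.-F. Balcan, C. Borgs, M. Braverman, J. Chayes, and S.-H. Teng, ``Finding endogenously formed communities,'' in \emph{SODA}, 2013.
\bibitem{ch1} P. Christiano, ``Online local learning via semidefinite programming,'' in \emph{STOC}, 2014.
\bibitem{ch2} P. Christiano, ``Provably manipulation-resistant reputation systems,'' in \emph{COLT}, 2016.
\bibitem{gw} M. X. Goemans and D. P. Williamson, ``Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming,'' \emph{J. ACM}, vol.~42, 1995.
\bibitem{zink} M. Zinkevich, ``Online convex programming and generalized infinitesimal gradient ascent,'' in \emph{ICML}, 2003.
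\bibitem{rz} D. Russo and J. Zou, ``Controlling bias in adaptive data analysis using information theory,'' in \emph{AISTATS}, 2016.
\bibitem{gv} O. Gu\'edon and R. Vershynin, ``Community detection in sparse networks via Grothendieck's inequality,'' \emph{Probab. Theory Related Fields}, vol.~165, 2016.
\bibitem{ls} L. Lov\'asz and A. Schrijver, ``Cones of matrices and set-functions and 0--1 optimization,'' \emph{SIAM J. Optim.}, vol.~1, 1991.
\bibitem{sw} T. Schramm and A. S. Wein, ``Computational barriers to estimation from low-degree polynomials,'' \emph{Ann. Statist.}, vol.~50, 2022.
\bibitem{bvh} A. S. Bandeira and R. van Handel, ``Sharp nonasymptotic bounds on the norm of random matrices with independent entries,'' \emph{Ann. Probab.}, vol.~44, 2016.
\bibitem{maurer} A. Maurer, ``A vector-contraction inequality for Rademacher complexities,'' in \emph{ALT}, 2016.
\bibitem{kr} T. Klein and E. Rio, ``Concentration around the mean for maxima of empirical processes,'' \emph{Ann. Probab.}, vol.~33, 2005.
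\end{thebibliography}

\end{document}
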